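# Finitely many touch points in state-constrained boundary control of a quasilinear heat equation on an interval

Claude

*Autonomous unpublished manuscript*

**Abstract.** A slab with constant internal heat production is cooled through one face, and its temperature must respect a constant upper bound at every point of space and time. The conductivity is any real-analytic function of the temperature that is bounded above and away from zero. We prove that every KKT point of the associated tracking problem has a finite active set. The hypotheses are that the control bounds are negative and enclose the equilibrium flux, that the initial state is smooth, nonincreasing and strictly admissible, and that the smooth, time-independent target exceeds the hottest admissible equilibrium in a weighted mean. Boundary arcs and chattering are thus impossible, and the multiplier is a finite sum of Dirac measures. No convexity, second-order condition or smallness of the nonlinearity is needed.

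## 1. Introduction

We determine the structure of the active set for a control problem governed by a quasilinear heat equation in one space dimension. The control is a time-dependent boundary flux, and the state constraint is imposed pointwise in time and space. The data are chosen so that the optimal steady state meets the constraint with a positive multiplier. One would expect optimal trajectories to reach this state and rest on the constraint for a while. We show that they never do.

Optimality conditions for parabolic problems with pointwise state constraints are well developed. Time-dependent controls were treated by de los Reyes, Merino, Rehberg and Tröltzsch [10] for semilinear equations and by Hoppe and Neitzel [12] for quasilinear ones; see [6, 7] for recent sufficient conditions. These results leave the active set an arbitrary compact set and the multiplier an arbitrary measure on it. The resulting low regularity of the adjoint state is a main difficulty in [12], where second-order necessary conditions are left open. Better regularity of the multiplier is known for distributed controls [9]. Finer second-order theories often assume finitely many junction points, both for ordinary differential equations [5] and for parabolic equations with integral state constraints [1].

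Such an assumption is doubtful when the constraint has high order. For ordinary differential equations, junctions with boundary arcs are severely restricted [14], and Robbins [20] found a third-order problem whose boundary arc is entered through infinitely many touch points. A temperature constraint at a distance from the actuator has infinite order. Semi-discrete problems of this kind were studied by Betts and Campbell [4], and coupled ODE–PDE problems in [19]. For bang-bang boundary control of the heat equation, Christof [8] showed that infinitely many switching points can occur. We know of no published theorem that gives finiteness of the active set for a nonlinear parabolic problem of the type considered here.

Theorem 2.3 provides such a result for an instance of the problem in [12] with slab geometry, analytic conductivity and autonomous data. The proof excludes a contact of infinite order in two stages. First, near such a contact the slack approximately solves a scalar equation of infinite order with constant coefficients. The nonlinearity affects the principal part, so this reduction requires Gevrey estimates with the exact constant. Second, we compare the multiplier with quadrature rules whose nodes have exponentially varying spacing. On average, the difference of the associated potentials has more sign changes than total positivity allows.

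We use several classical ideas: the parametrization of the heat equation by its trace at an insulated end [16], Bang's norms [2], the nested domains of Morrey and Nirenberg [17], and Schoenberg's variation-diminishing kernels [21]. Variation diminution is also used to bound supports of optimal measures for the Gaussian kernel, see e.g. [3]. Our kernel is not analytic, so even discreteness of the support has to be proved.

Section 2 states the problem and the theorem. Section 3 studies the optimality system near a contact of infinite order. Sections 4 and 5 carry out the two stages just described, and Section 6 completes the proof.

**Notation.** We write $Q=(0,T)\times(0,1)$, $\hat f(s)=\int e^{-st}f(t)\,dt$ and $0^0=1$. Positive constants $c,C$ may change from line to line. A smooth function is *flat* at a point if it vanishes there with all its derivatives.

A *cutoff of scale* $h\in(0,1)$ is a function $0\le\chi\le1$ whose transitions between $0$ and $1$ have length at most $h$ and which satisfies

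$$|\chi^{(k)}|\le C^k\max\{h^{-2},k^{3/2}h^{-1/2}\}^k,\qquad\text{hence}\qquad |\chi^{(k)}|\le e^{C_\eta/h}\eta^k k!^2\quad\text{for every }\eta>0. \tag{1.1}$$

Such functions exist by [13, Theorem 1.3.5].

An entire function $L(s)=\sum c_js^j$ with $|L(s)|\le Ce^{C\sqrt{|s|}}$ has $|c_j|\le C^{j+1}/j!^2$. We also write $L$ for the local operator $\sum c_j\partial_t^j$. It acts on functions whose derivatives are bounded by $C_\eta\eta^kk!^2$ for every $\eta>0$. Equations involving $L$ are tested against compactly supported functions of this class.

## 2. Model problem and main result

We introduce the problem, recall its optimality system, and state the theorem.

### 2.1. Model problem and assumptions

Consider

$$\text{(OCP)}\qquad \min\ \frac12\|y-y_d\|_{L^2(Q)}^2+\frac\gamma2\|u\|_{L^2(0,T)}^2\quad\text{s.t.}\quad u_a\le u\le u_b,\quad y\le y_b\text{ on }\overline Q,$$

where

$$y_t-(\xi(y)y_x)_x=q\ \text{ in }Q,\qquad y_x(t,0)=0,\qquad \xi(y)y_x(t,1)=u(t),\qquad y(0)=y_0.$$

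Let $\Phi'=\xi$, and define $y_\infty$ by $\Phi(y_\infty(x))=\Phi(y_b)-qx^2/2$. This is the hottest admissible equilibrium. Its boundary flux is $-q$.

**Assumption 2.1.**

1. The function $\xi\colon\mathbb R\to\mathbb R$ is real analytic, with $0<\xi_\bullet\le\xi\le\xi^\bullet$.
2. The numbers $T,\gamma,q$ are positive, $y_b$ is constant, and the constant control bounds satisfy $u_a<-q<u_b<0$.
3. We have $y_0,y_d\in C^\infty[0,1]$, the function $y_0$ is nonincreasing, and $y_0(0)<y_b$.
4. The number $\displaystyle\sigma:=\int_0^1\frac{y_d-y_\infty}{\xi(y_\infty)}\,dx$ is positive.

After adding a dummy space variable, (OCP) is an instance of [12, Example 2.2.3]. In particular, every admissible control has a unique Hölder continuous state. By interior regularity and even reflection at $x=0$, the state is smooth on $(0,T]\times[0,1)$.

### 2.2. Stationary points

A feasible pair $(\bar y,\bar u)$ is called *stationary* if there are a finite measure $\bar\lambda\ge0$, supported in the active set $\{\bar y=y_b\}$, and an adjoint state $\bar p$ such that

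$$-\bar p_t-\xi(\bar y)\bar p_{xx}=\bar y-y_d+\bar\lambda,\qquad \bar p(T)=0,\qquad \bar u=\operatorname{Proj}_{[u_a,u_b]}\bigl(-\bar p(\cdot,1)/\gamma\bigr). \tag{2.1}$$

The adjoint equation carries homogeneous Neumann conditions and is understood by transposition.

**Lemma 2.2.** *Under Assumption 2.1, every feasible state satisfies $y_x<0$ on $(0,T]\times(0,1)$, so its active set lies in $(0,T]\times\{0\}$. If the state belonging to $u\equiv u_a$ stays strictly below $y_b$, then (OCP) has a solution and every $L^2$-local solution is stationary.*

*Proof.* The flux $j=\xi(y)y_x$ solves
$$j_t-(\xi(y)j_x)_x=q\,\xi'(y)\xi(y)^{-1}j$$
with nonpositive initial and boundary data. The maximum principle, applied to smooth approximations of the data, gives $j\le0$. If $j$ vanished at a point of $(0,T]\times(0,1)$, it would vanish at all earlier times, contrary to $u<0$.

Existence follows from [12, Theorem 2.6]. Let $\bar u$ be locally optimal. If $(t,0)$ is active, then $\bar u\ne u_a$ on a subset of $(0,t)$ of positive measure. By the strong maximum principle, the linearized state in the direction $u_a-\bar u$ is negative at $(t,0)$. A small step in this direction therefore satisfies the linearized Slater condition, and [12, Theorem 2.8] gives (2.1). $\square$

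Since $\xi(\bar y)$ is Hölder continuous, $\bar p$ is represented by a Green function with Gaussian bounds [15, Chapter IV]. As $\bar\lambda$ is carried by $x=0$, the adjoint state is continuous on $[0,T]\times(0,1]$, and

$$\bar p(T,1)=0,\qquad |\bar p(t,x)|\le C/x,\qquad \int_0^1|\bar p(t,x)|\,dx\le C. \tag{2.2}$$

Thus $\bar u$ is continuous, and so is the flux on $(0,T]\times[0,1]$.

### 2.3. The main result

**Theorem 2.3.** *Let Assumption 2.1 hold and let $(\bar y,\bar u)$ be stationary. Then every zero of $y_b-\bar y(\cdot,0)$ in $[0,T]$ has finite order. Consequently, the active set consists of finitely many points $(t_1,0),\dots,(t_n,0)$, and every multiplier has the form*
$$\bar\lambda=\sum_{j=1}^n\alpha_j\,\delta_{(t_j,0)},\qquad \alpha_j\ge0.$$

**Remark 2.4.** The constraint is active in natural situations. Suppose that $y_d\ge y_b$, which implies Assumption 2.1.4. If $\bar\lambda=0$, then $\bar p\le0$ and $\bar u\equiv u_b$, so the mean temperature grows at the rate $q+u_b>0$. Hence $\bar\lambda\ne0$ whenever $(q+u_b)T>y_b-\int_0^1y_0$.

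## 3. The optimality system near a flat contact

We fix a stationary point and put
$$z=\Phi(\bar y)-\Phi(y_\infty),\qquad w=-z(\cdot,0)\ge0.$$
Throughout Sections 3 and 4 we suppose that $w$ is flat somewhere in $(0,T]$. Since $w(0)>0$, there is a first such time $\tau$. Constants may depend on the stationary point.

### 3.1. Gevrey regularity

With $\tilde\rho=1/\xi(\bar y)$ we have $\tilde\rho z_t=z_{xx}$. Differentiating this equation shows that $z(\tau,\cdot)$ is flat at $0$. Smooth solutions of analytic parabolic equations are, in the interior, analytic in $x$ and of Gevrey class 2 in $t$ [11]. Hence $z(\tau,\cdot)=0$, and therefore $\bar u(\tau)=-q$. Since $\bar u(T)=u_b$ by (2.2), we obtain $\tau<T$, and the control bounds are inactive near $\tau$.

Set $\rho=1/\xi(y_\infty)$ and solve
$$-p_\infty''=\rho(y_\infty-y_d),\qquad p_\infty(1)=\gamma q,\qquad p_\infty'(1)=0.$$
Then $-p_\infty'(0)=\sigma$. Write $v=\bar p-p_\infty$ and $\bar\lambda=\xi(y_b)\,\lambda\otimes\delta_0$.

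**From now on we replace $t$ by $\tau-t$.** For $|t|\le t_*$, with $t_*<1$ small,

$$\begin{aligned}
-\tilde\rho z_t-z_{xx}&=0, & z_x(\cdot,0)&=0, & z_x(\cdot,1)&=-v(\cdot,1)/\gamma,\\
\tilde\rho v_t-v_{xx}&=\tilde Vz, & -v_x(\cdot,0)&=\lambda-\sigma, & v_x(\cdot,1)&=0.
\end{aligned} \tag{3.1}$$

Here $\tilde Vz=\tilde\rho(\bar y-y_d)-\rho(y_\infty-y_d)$. Both $\tilde\rho$ and $\tilde V$ are smooth functions of $(x,z)$, analytic in $z$ uniformly in $x$. Their values at $z=0$ are denoted by $\rho(x)$ and $V(x)$. The function $w$ is flat at $0$ and at no point of $(0,t_*]$.

**Lemma 3.1.** *After decreasing $t_*$, there is $R\ge1$ such that, for all $k\ge0$,*

$$|\partial_t^kz|+|\partial_t^k\tilde\rho|+|\partial_t^k\tilde V|\le C(R/2)^kk!^2,\qquad |\partial_t^kv|\le Cx^{-1}(C/x^2)^kk!^2. \tag{3.2}$$

*Proof.* Away from $x=1$, the estimate for $z$ is the interior regularity just quoted. Near $(0,1)$, Schauder estimates show that $U=(z,v)$ is smooth. Work in a small relative neighborhood of this point, and let $D$ be the parabolic distance to its relative boundary.

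For $k\ge1$, let $n_k$ be the supremum of $D^{2k}$ times the scaled Hölder norm of $\partial_t^kU$ on the two-sided cylinder of radius $D/(8k)$. Define $\tilde n_k$ in the same way for $(\tilde\rho,\tilde Vz)$. Differentiate (3.1) $k$ times and apply the local Schauder estimate, first to $\partial_t^kv$ and then to $\partial_t^kz$. The first estimate controls the Neumann datum in the second, and $D^{2k}$ varies by a bounded factor on the cylinders involved. This gives

$$n_{k+1}\le C\Bigl(k^2n_k+\tilde n_k+\sum_{j=1}^k\binom kj\tilde n_jn_{k+1-j}\Bigr).$$

Suppose that $n_j\le C_0A^{j-1}j!^2$ for $1\le j\le k$, with $C_0=1+n_1$. Faà di Bruno's formula and the bound
$$\sum_{j_1+\dots+j_i=j,\ j_l\ge1}j_1!\cdots j_i!\le \frac{j!}{(i-1)!}$$
yield $\tilde n_j\le CA^{j-1}j!^2$. Hence $n_{k+1}\le CA^{k-1}(k+1)!^2$, with $C$ independent of $A\ge1$. The induction closes for large $A$.

Elsewhere $v$ solves a linear equation with Gevrey data. The same induction applies after rescaling a cylinder of radius $cx$ to unit size and using (2.2). $\square$

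### 3.2. Propagation of smallness

For a function $f$ of time define
$$\|f\|_t=\sup_{k\ge0}\frac{|f^{(k)}(t)|}{R^kk!^2},\qquad m(t)=-\log\|w\|_t.$$
Leibniz' rule gives $\|f_1f_2\|_t\le3\|f_1\|_t\|f_2\|_t$. We have $m(0)=\infty$, and we may assume $1\le m(t)<\infty$ on $(0,t_*]$.

**Lemma 3.2.**

1. *The function $1/m$ is Lipschitz continuous on $[0,t_*]$. In particular, $m(t)\ge c/t$.*
2. *We have $\|z(\cdot,x)\|_t\le Ce^{-cm(t)}$. For $x\ge x_1>0$ we also have $|\partial_t^kv(t,x)|\le C^{k+1}k!^2e^{-cm(t)}$, with constants depending on $x_1$.*
3. *For small $t>0$, the function $w$ has at most $Cm(t)$ zeros in $[t-c/m(t),t]$.*

*Proof.* If $|f^{(k)}|\le C(R/2)^kk!^2$, then splitting the supremum at $k=n$ gives

$$\|f'\|_t\le Cn^2\bigl(\|f\|_t+2^{-n}\bigr),\qquad n\ge1. \tag{3.3}$$

1\. Choosing $2^{-n}$ comparable to $\|w\|_t$, we get $|m'|\le Cm^2$.

2\. Put $Y(x)=\|z(\cdot,x)\|_t+\|z_x(\cdot,x)\|_t$. By (3.1), (3.3) and Gronwall's lemma in $x$,
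$$Y(x')\le Cn\,e^{Cn|x-x'|}\bigl(Y(x)+2^{-n}\bigr).$$
Thus $Y(x')\le CY(x)^{1/2}$ for $|x-x'|\le c$. Since $Y(0)=e^{-m(t)}$, finitely many steps give the assertion for $z$. For $v$, start from its Cauchy data at $x=1$ and repeat the argument with a larger $R$, including the source $\tilde Vz$.

3\. Suppose that there are $n$ zeros in $[t-h,t]$, where $Rhn\le1/16$. Rolle's theorem gives
$$|w^{(k)}(t)|\le \frac{h^{n-k}}{(n-k)!}\sup|w^{(n)}|.$$
Use this for $k\le n/2$ and (3.2) for $k>n/2$. The result is $\|w\|_t\le C2^{-n/2}$, which is false for $n=\lceil4m(t)\rceil$. $\square$

By part 2, both $z$ and, for $x>0$, $v$ are flat at $t=0$. The Green representation shows that $v(t,\cdot)\to0$ in $L^1$ as $t\uparrow0$. We may therefore replace $z,v,w$ by zero for $t<0$. System (3.1) remains valid with the boundary source $\lambda-\sigma\mathbf 1_{t>0}$, where $\lambda$ is now restricted to $t\ge0$.

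### 3.3. The linearized system

We rewrite the differential equations in (3.1) as

$$-\rho z_t-z_{xx}=S^z,\qquad \rho v_t-v_{xx}=Vz+S^v, \tag{3.4}$$

where
$$S^z=(\tilde\rho-\rho)z_t,\qquad S^v=-(\tilde\rho-\rho)v_t+(\tilde V-V)z.$$

Let $X$ range over two copies of $[0,1]$, whose elements we call $z$-points and $v$-points. Then $U=(z,v)$ and $S=(S^z,S^v)$ become scalar functions of $(t,X)$. Put

$$\psi(x)=\int_0^x\sqrt{\rho/2},\qquad \ell=\psi(1),\qquad
\Psi(X)=\begin{cases}\psi(x)&\text{at }v\text{-points},\\ 2\ell-\psi(x)&\text{at }z\text{-points}.\end{cases}$$

Thus $\Psi$ measures distance along the path from the constraint to the actuator and back. Let $\varphi(s,\cdot)$ solve $\varphi''=s\rho\varphi$ with $\varphi(0)=1$ and $\varphi'(0)=0$. Define

$$P(s)=\varphi_x(s,1),\qquad \Lambda(s)=\gamma P(s)P(-s)+\int_0^1V\varphi(s,\cdot)\varphi(-s,\cdot)\,dx.$$

**Lemma 3.3.** *Consider (3.4) with arbitrary sources $S$ and with the boundary conditions of (3.1), where $\lambda-\sigma$ is replaced by a measure $\mu$.*

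1. *Solutions with compact support in time satisfy*
$$\Lambda(s)\hat w(s)=\hat\mu(s)+\int E(s,X)\hat S(s,X)\,dX, \tag{3.5}$$
*where $E$ is entire in $s$ and $|E(s,X)|\le C(1+|s|)\exp\bigl(\Psi(X)\sqrt{|s|+|\operatorname{Re}s|}\bigr)$.*
2. *For some $R_0$, the part of such a solution with frequencies $|\omega|>R_0$ is obtained from the sources by convolution with a kernel $H(t;X,X')$. For $0<|t|\le2$ and $j\ge0$,*
$$|\partial_t^jH|\le C|t|^{-1/2}\Bigl(\frac{C(j+1)}{|t|}\Bigr)^j. \tag{3.6}$$
*If $\alpha=\Psi(X)-\Psi(X')>0$, then $H$ is smooth in $t$ and*
$$|\partial_t^jH|\le C(2j)!\,\alpha^{-2j-1}. \tag{3.7}$$
3. *For large $M$ we have $\Lambda=\Lambda_ML_M$. Here $\Lambda_M$ is a real polynomial of degree $2M+O(1)$, and $L_M(s)=\prod_{n>M}(1-s^2/\kappa_n^2)$ with increasing positive numbers $\kappa_n\asymp n^2$. Moreover, for large $\omega$ with $|\arg\omega|\le\pi/3$,*
$$g(\omega):=\frac1{\Lambda(i\omega)}=\frac{c}{\omega}\,e^{-2\ell\sqrt\omega}\bigl(1+O(|\omega|^{-1/2})\bigr). \tag{3.8}$$

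*Proof.* We use the Liouville–Green estimates [18, Chapter 6].

1\. At $v$-points take $E=\varphi(s,\cdot)$. At $z$-points let $E$ solve
$$-s\rho E-E''=V\varphi(s,\cdot),\qquad E(1)=-\gamma P(s),\qquad E'(1)=0.$$
Testing this equation with $\varphi(-s,\cdot)$ gives $E'(0)=\Lambda(s)$. Testing the transformed system with $E$ then gives (3.5). The bound follows by variation of constants, since $\operatorname{Re}\sqrt{\pm2s}=\sqrt{|s|\pm\operatorname{Re}s}$.

2\. For large $\omega$ with $|\arg(\pm\omega)|\le\pi/3$, the Neumann Green functions of $\pm i\omega\rho-\partial_x^2$ are holomorphic and $O(|\omega|^{-1/2})$. For real $\omega$ they are bounded by
$$C|\omega|^{-1/2}e^{-\sqrt{|\omega|}\,|\psi(x)-\psi(x')|}.$$
The two coupling terms therefore have norm $O(|\omega|^{-1/2})$ in the supremum norm. For real $\omega$ the same holds with the weight $e^{\Psi\sqrt{|\omega|}}$. By a Neumann series, the coupled Green function is $O(|\omega|^{-1/2})$ in the sectors and $O(|\omega|^{-1/2}e^{-\alpha\sqrt{|\omega|}})$ on the real axis. Fourier inversion over $|\omega|>R_0$ gives (3.7). Rotating the two half-lines gives (3.6).

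3\. Uniformly for large $s$,
$$\Lambda(s)=c\sqrt s\sqrt{-s}\Bigl(\sinh(\ell\sqrt{2s})\sinh(\ell\sqrt{-2s})+O\bigl(|s|^{-1/2}e^{\ell\operatorname{Re}(\sqrt{2s}+\sqrt{-2s})}\bigr)\Bigr).$$
This proves (3.8). By Rouché's theorem, the large zeros are simple, with exactly one near each point $\pm\pi^2n^2/(2\ell^2)$. They are real by conjugation symmetry. Hadamard's theorem gives the factorization of the even function $\Lambda$. $\square$

## 4. Reduction to a scalar equation

The factor $E$ in (3.5) amplifies the frequency $\omega$ by about $e^{\Psi\sqrt{|\omega|}}$. To show that the nonlinear terms remain small after this amplification, we need (3.2) with the exact constant. We obtain it up to an order that is exponentially large in $m$.

### 4.1. Sharp bounds for time derivatives

For an integer $K$ put $\Psi_K=\Psi-1/K$.

**Lemma 4.1.** *There are $c_1,c,C>0$ with the following property. Let $\delta\le t_*/2$, and let $K$ be large with $K\le e^{c_1m(t)}$ on $(0,\delta]$. Then, for $0<t<\delta$, $\Psi_K(X)>0$ and $0\le k<K$,*

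$$|\partial_t^kS(t,X)|\le K^Ce^{C/(\delta-t)}\,e^{-cm(t)}\Bigl(\frac{2k}{e\Psi_K(X)}\Bigr)^{2k}. \tag{4.1}$$

*Proof.* Write $d=d(t)=\delta-t$. With a sufficiently large constant $R_1\ge\max\{2R,R_0\}$ define

$$N_k(t,X)=\max\Bigl\{\Bigl(\frac{2k}{e\Psi_K(X)}\Bigr)^2,\ \frac{R_1k^{3/2}}{\sqrt d},\ \frac{R_1k}{d}\Bigr\}.$$

Let $Y_n\ge1$ be the least number such that $|\partial_t^kU|\le Y_nN_k^k$ for all $k\le n$, $0<t<\delta$ and $\Psi_K(X)>0$. By (3.2) it is finite, and $Y_1\le K^C$.

If $k\le1$ or $N_k\ge K^5$, Lemmas 3.1 and 3.2 directly give
$$|\partial_t^kU|\le K^CN_k^k,\qquad |\partial_t^kS|\le K^Ce^{-cm(t)}N_k^k.$$
We exclude these cases below. In particular, $d$ and $\Psi_K(X)$ are at least $K^{-5}$ at the point being estimated.

*Step 1: $Y_{n+1}\le K^CY_n$ for $n<K$.* On a time interval of length $K^{-20}$, the weight $N_n^n$ changes by a bounded factor. By (3.2), the Taylor polynomial of degree $K$ approximates $\partial_t^nU$ there in $C^1$ with error at most $1$. Markov's inequality for this polynomial proves the claim.

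*Step 2: the nonlinear terms.* We show that

$$|\partial_t^jS(t,X)|\le K^CY_{n+1}^2e^{-cm(t)}N_j^j,\qquad j\le n, \tag{4.2}$$

provided that $KY_{n+1}e^{-cm(t)}$ is sufficiently small.

Put $k=j+1$, $\vartheta=k/(eN_k)$ and $Y=Y_{n+1}$. For $i\le k$ and a function $f$ write $[f]_i=|\partial_t^if|\vartheta^i/i!$. Let $f$ be $z$ or, if $X$ is a $v$-point, either of $z,v$. The quotient $N_i/i$ is nondecreasing, and at fixed $x$ the weight for $z$ does not exceed that for $v$. Hence

$$[f]_i\le Y\Bigl(\frac{kN_i}{iN_k}\Bigr)^i\le Y. \tag{4.3}$$

Expand $S$ as a power series in $z$ and apply Leibniz' rule. Every monomial has at least two factors, and all but at most one of them are $z$. We distinguish two cases.

If $N_k\ge Rk^2$, Lemma 3.2 gives $[z]_i\le Ce^{-cm(t)}$ for all $i\le k$.

If $N_k<Rk^2$, then $kd>4$, and at a $v$-point we have $x\ge x_1$ for a fixed $x_1>0$. For $i\le k/2$ the quotient in (4.3) is at most $2^{-1/2}$. Together with Lemma 3.2 this gives
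$$[f]_i\le\min\{Y2^{-i/2},\,C^{i+1}e^{-cm(t)}\}\le CYe^{-c'm(t)}.$$
At most one factor in a term of the Leibniz expansion has order above $k/2$.

In both cases, all factors but one are thus small. The monomial of degree $r\ge2$ contributes at most
$$C^r\,KY\,(KYe^{-cm(t)})^{r-1}\,k!\,\vartheta^{-k}.$$
Since $k!\vartheta^{-k}\le K^CN_j^j$, summation proves (4.2).

*Step 3: the linear estimate.* We claim that

$$|\partial_t^jS|\le N_j^j\ \text{ everywhere for }j\le n\quad\Longrightarrow\quad Y_n\le K^{C_1}, \tag{4.4}$$

with $C_1$ independent of $n<K$. Apply Lemma 3.3.2 to $\mathbf 1_{t<\delta}U$. Fix $k\le n$, $t$ and $X$, and write $N=N_k(t,X)$.

The low frequencies contribute at most $CKR_0^k$ to $\partial_t^kU$. The jump at $t=\delta$ contributes at most $K^CN^k$, by (3.6) and (2.2). The boundary source and the sources with $\Psi(X')\le1/K$ consist of measures and first time derivatives of measures, all of bounded mass. They contribute at most $K^CN^k$, by (3.7) with $\alpha\ge\Psi_K(X)$.

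For the remaining $X'$ we move $k_1$ derivatives onto $S$, where
$$k_1=\begin{cases}k&\text{if }\Psi_K(X')\ge(1-1/k)\Psi_K(X),\\ \lfloor k\Psi_K(X')/\Psi_K(X)\rfloor&\text{otherwise}.\end{cases}$$
In the first case $H$ is integrable by (3.6). In the second, (3.7) and Stirling's formula give $|H^{(k-k_1)}|\le K^CN^{k-k_1}$.

Put $r_j=d\,(1-j/(k+1))$. In the convolution $\int H(r)S(t-r)\,dr$, move the $j$-th derivative only on the interval $|r|<r_j$. This produces four kinds of terms:

- the integral of $H^{(k-k_1)}S^{(k_1)}$ over $|r|<r_{k_1}$;
- integrals of $H^{(k-j)}S^{(j)}$ over $r_{j+1}<|r|<r_j$, for $j<k_1$;
- boundary values of $H^{(k-j-1)}S^{(j)}$ at $|r|=r_{j+1}$, for $j<k_1$;
- the integral of $H^{(k)}S$ over $|r|>d$.

For $|r|\le r_j$ we have $d(t-r)\ge dj/(k+1)$. Comparing the three entries of the maximum gives
$$N_j(t-r,X')\le(1+C/k)N,\qquad j\le k_1.$$
For $|r|\ge r_{j+1}$ and $i\le k-j$, estimate (3.6) gives $|H^{(i)}(r)|\le K^C(Ck/d)^i\le K^CN^i$. Each of the $O(K)$ terms is therefore at most $K^CN^k$, which proves (4.4).

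*Step 4: induction.* Suppose that $Y_{n-1}\le K^{C_1}$. Step 1 gives $Y_{n+1}\le K^{C_2}$ with a fixed $C_2$. If $c_1$ is small, Step 2 applies and yields the hypothesis of (4.4). Thus $Y_n\le K^{C_1}$. Finally, (4.1) follows from (4.2), since
$$N_k^k\le e^{C/d}\bigl(2k/(e\Psi_K)\bigr)^{2k}.\qquad\square$$

### 4.2. The reduced equation

**Proposition 4.2.** *There are $c_0>0$ and a sequence of pairs $(b,m)$ with $b\to0$ and $bm\ge c_0$ such that:*

1. *$w$ has at most $m/c_0$ zeros in $[b-c_0/m,b]$;*
2. *there are continuous functions $W,f$ on $(-1,b)$ with*
$$\Lambda W=\lambda-\sigma\mathbf 1_{t>0}+f,\qquad |f|\le e^{-c_0m},\qquad |W-w|\le\exp(-e^{c_0m}). \tag{4.5}$$

*Proof.* Let $\beta(t)=\max_{[0,t]}1/m$. We consider small $b$ with $\beta(b)=1/m(b)$ and write $m=m(b)$. Lemma 3.2 gives $bm\ge c$ and assertion 1.

Let $A$ be a large number, to be fixed below. The constants are independent of $A$ until then. Set $h=A/m$ and $\delta=b+3h$. Since $1/m$ is Lipschitz continuous, Lemma 4.1 applies with $K=\lfloor e^{cm/A}\rfloor$. Take a cutoff $\chi$ of scale $h$ that equals $1$ for $t\le b+h$ and $0$ for $t\ge b+2h$. Define
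$$F(s)=\int E(s,X)\,\widehat{\chi S}(s,X)\,dX.$$

By (1.1) and Leibniz' rule, $\chi S$ satisfies (4.1) with $e^{C/h}$ in place of $e^{C/(\delta-t)}$. Integrate by parts $\lfloor\Psi_K\sqrt{|s|}/2\rfloor$ times in its Laplace transform. This gains the factor $Ce^{-\Psi_K\sqrt{|s|}}$. Where $\Psi\le1/K$, use (2.2) and one integration by parts to remove the derivative from $v$. For $\operatorname{Re}s\ge0$ and $|s|\le K$ we obtain

$$|F(s)|\le\exp\Bigl(\frac{Cm}A+\frac{C\operatorname{Re}s}{\sqrt{|s|}}\Bigr)\sup_{0<t<\delta}e^{-t\operatorname{Re}s-cm(t)}. \tag{4.6}$$

We claim that, for arbitrarily small $b$, there is $s_0\in[0,Cm^2]$ with

$$e^{s_0b}|F(s_0+i\omega)|\le e^{Cm/A-cm},\qquad |\omega|\le K/2. \tag{4.7}$$

*Case 1: $\liminf_{t\downarrow0}\beta(t)/t=0$.* Choose a small $t'$ with $\beta(t')\le t'/(12A)$. Start at $t_0=t'/2$, put $t_{i+1}=t_i+3A\beta(t_i)$, and continue as long as $\beta(t_{i+1})>2\beta(t_i)$. Summing the geometric series shows that these points do not exceed $t'$. The process therefore stops at some $i$.

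Choose $b\le t_i$ with $1/m(b)=\beta(t_i)$. Then $m(t)\ge m/2$ on $(0,\delta]$, and (4.7) holds with $s_0=0$.

*Case 2: $\beta(t)\ge ct$ for small $t$.* Now $b\asymp1/m$. Since $m(t)\ge c/t$, the supremum in (4.6) is at most $e^{-c\sqrt{\operatorname{Re}s}}$. For small $\eta,c'>0$, the subharmonic function
$$\log|F(s)|+c'\operatorname{Re}\sqrt s-Cm/A$$
is thus nonpositive where $0\le\operatorname{Re}s\le\eta|s|$. It is at most $C\sqrt K$ on $|s|=K$. By the maximum principle in the remaining sector, it is at most $C\operatorname{Re}s/\sqrt K$ throughout the half-disc. The choice $s_0=(c'/2b)^2$ gives (4.7).

Fix $A$ so large that $K$ times the right-hand side of (4.7) is at most $e^{-cm}$. Let $\chi_*$ be a fixed even cutoff that equals $1$ on $[-1/4,1/4]$ and is supported in $[-1/2,1/2]$. With $\mu=\chi(\lambda-\sigma\mathbf 1_{t>0})$, define $W$ by Laplace inversion along $s=s_0+i\omega$ of

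$$\chi_*(\omega/K)\,\widehat{\chi w}(s)+\bigl(1-\chi_*(\omega/K)\bigr)\frac{\hat\mu(s)}{\Lambda(s)}.$$

By (3.2) and (3.8), we have $|W-w|\le\exp(Cm^2-c\sqrt K)$ on $(-1,b)$.

Apply (3.5) to $\chi U$. It shows that $\Lambda W-\mu$ is the sum of two terms. The first is the inverse transform of $\chi_*F$, which is at most $e^{-cm}$ for $t<b$ by (4.7).

The second comes from the sources $\pm\rho\chi'U$, supported in $t\ge b+h$. Cauchy's estimate on circles of radius $K$ gives
$$\bigl|\partial_\omega^n\bigl(\chi_*(\omega/K)E(s,X)\bigr)\bigr|\le e^{C\sqrt K}(Cn^{3/2}/K)^n.$$
After $n\asymp(Kh)^{2/3}$ integrations by parts in $\omega$, this term is at most $\exp(C\sqrt K-c(Kh)^{2/3})$ on $(-1,b)$. Hence (4.5) holds for sufficiently small $c_0$. $\square$

## 5. An abstract obstruction to flat contacts

This section uses only the properties of $\Lambda$ in Lemma 3.3.3. The sign conditions on the slack and the multiplier enter here.

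**Proposition 5.1.** *Let $\sigma>0$. Let $w\ge0$ be bounded and continuous, with $w=0$ for $t\le0$. Let $\lambda\ge0$ be a finite measure carried by the zeros of $w$ in $[0,\infty)$. Then no sequence with the properties in Proposition 4.2 exists.*

### 5.1. Two kernels

Let $G$ be the fundamental solution of $\Lambda$ obtained by Fourier inversion of $g$ along a horizontal line that is close to $\mathbb R$ and avoids the poles. Rotating the two tails of this line shows that $G$ extends holomorphically to the sectors $|\arg(\pm\zeta)|<\pi/4$, with $|G(\zeta)|\le Ce^{C|\zeta|}$.

Let $\Gamma$ consist of the incoming ray $\arg\zeta=7\pi/8$ and the outgoing ray $\arg\zeta=\pi/8$. For large $\omega$ with small argument,

$$\int_\Gamma G(-\zeta)e^{i\omega\zeta}\,d\zeta=g(\omega). \tag{5.1}$$

Indeed, inserting the rotated Fourier integrals and integrating first in $\zeta$ gives Cauchy's formula for $g$.

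Let $G_M$ be the convolution of the probability densities $\frac12\kappa_ne^{-\kappa_n|t|}$, $n>M$. Then $\Lambda_MG=G_M$ and $L_MG_M=\delta_0$. Its exponential moment at $\kappa_{M+1}/2$ gives

$$\int_{|t|>h}G_M\,dt\le e^{CM-cM^2h}. \tag{5.2}$$

We need two classical facts about sign changes.

- Convolution with $G_M$ does not increase the number of sign changes of a finite measure [21].
- On a sufficiently short interval, a smooth function $f$ has at most $\deg\Lambda_M$ more sign changes than $\Lambda_Mf$.

The second fact is Rolle's theorem. The nonreal zeros of $\Lambda$ are finite in number, so on a fixed short interval their quadratic factors split into real first-order operators with variable coefficients.

### 5.2. Oscillations with varying frequency

Let $b\to0$ with $bm\ge c_0$. For fixed $B_0\ge1$ and $c_2>0$ put

$$h=\frac{c_0}{7m},\qquad B=B_0m,\qquad \nu=e^{c_2m},\qquad \Theta(t)=\nu\int_0^t\operatorname{sech}(Br)\,dr.$$

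Let $\mathcal R=\{|\operatorname{Re}t|<2b,\ |\operatorname{Im}t|<c/B\}$ with $c$ small. Since $Bb=o(m)$,

$$|\Theta'|=\nu^{1+o(1)}\quad\text{on }\mathcal R. \tag{5.3}$$

**Lemma 5.2.** *Let $k\ge1$ be real, and let $a=1$ or $a=\operatorname{sech}(B\,\cdot)$. There is a holomorphic function $\mathcal T$ on $\mathcal R$ with*

$$\mathcal T=a\,g(k\Theta')\exp\Bigl(\frac{i\ell^2B}2\tanh(Bt)+O(\nu^{-1/7})\Bigr) \tag{5.4}$$

*and the following property. If $\chi$ is a cutoff of scale $h$, supported in $(-b,b)$ and equal to $1$ on $[t-h,t+h]$, then*

$$G*(\chi ae^{ik\Theta})(t)=e^{ik\Theta(t)}\mathcal T(t)+O\bigl(e^{-(k\nu)^{3/5}}\bigr). \tag{5.5}$$

*The estimates are uniform in $k$.*

*Proof.* Put $\omega=k\Theta'(t)$ and
$$F(\zeta)=\frac{a(t+\zeta)}{a(t)}\,e^{ik(\Theta(t+\zeta)-\Theta(t))-i\omega\zeta}.$$
Define
$$\mathcal T(t)=a(t)\int_{\Gamma\cap\{|\zeta|\le c/B\}}G(-\zeta)e^{i\omega\zeta}F(\zeta)\,d\zeta.$$

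To prove (5.5), deform the convolution path near $\zeta=0$ into this part of $\Gamma$, and return to the real axis at $\pm2c/B$. On each remaining path integrate by parts $n=\lceil(k\nu)^{3/5}\rceil$ times against $e^{ik\Theta}$. By (1.1) and (5.3), the remainder is bounded by
$$C\Bigl(\frac{Cm^2n^{3/2}}{k\nu^{1-o(1)}}\Bigr)^n\le e^{-n}.$$
Boundary terms occur only at the ends of the truncated contour $\Gamma$. They carry the factor $e^{-c\omega/B}$ and are smaller still.

For (5.4), expand $F$ about $\zeta_0=i\ell\omega^{-1/2}$ to order $n=\lfloor|\omega|^{2/3}\rfloor$. We have $|(\log F)'|\le CB(1+|\omega\zeta|)$. Cauchy's estimate with radius $\sqrt j/(B\sqrt{|\omega|})$ bounds the Taylor coefficients by

$$|F_j|\le|F(\zeta_0)|\bigl(CB^2|\omega|/j\bigr)^{j/2},\qquad 1\le j\le n. \tag{5.6}$$

For $|\zeta|\le|\omega|^{-1/3}$, the Taylor remainder is $O(e^{-n})$. On the rest of $\Gamma$, the Taylor polynomial is at most $\exp(CB|\omega|^{5/6}|\zeta|)$, whereas $|e^{i\omega\zeta}|\le e^{-c|\omega\zeta|}$. The original integrand has the same exponential decay. Up to an error $O(e^{-c|\omega|^{2/3}})$, we may thus integrate the Taylor polynomial over all of $\Gamma$.

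By (5.1), the integral of $G(-\zeta)e^{i\omega\zeta}(\zeta-\zeta_0)^j$ equals
$$(-i\partial_\eta)^j\bigl[g(\omega+\eta)e^{\ell\eta/\sqrt\omega}\bigr]_{\eta=0}.$$
By (3.8), the bracket is at most $C|g(\omega)|e^{C|\eta|^2|\omega|^{-3/2}}$ for $|\eta|\le c|\omega|$. Cauchy's estimate with radius $c\sqrt j\,|\omega|^{2/3}$ bounds the integral by $|g(\omega)|(C\sqrt j\,|\omega|^{-2/3})^j$. Together with (5.6), this gives
$$\mathcal T=a\,g(\omega)F(\zeta_0)\bigl(1+O(B|\omega|^{-1/6})\bigr).$$
Finally,
$$\log F(\zeta_0)=-\frac{i\ell^2\Theta''}{2\Theta'}+O(B^2|\omega|^{-1/2}),\qquad \frac{\Theta''}{\Theta'}=-B\tanh(Bt).\qquad\square$$

The phase shift in (5.4) increases by a fixed multiple of $B$ across $[-1/B,1/B]$. This gain will produce the contradiction.

### 5.3. Proof of Proposition 5.1

Suppose that such a sequence exists. We use the parameters of Section 5.2. The constant $c_2\in(0,c_0)$ is chosen in Step 3 and $B_0$ in Step 5. All assertions hold sufficiently far along the sequence.

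*Step 1: inserting a boundary arc.* Replace $w(t)$ by $w(t-1/B)+w(-t-1/B)$, and do the same for $W$, $f$ and $\lambda$. Add $\sigma\mathbf 1_{[-1/B,1/B]}\,dt$ to $\lambda$, and replace $b$ by $b+1/B$. Since $\Lambda$ is even,
$$\Lambda W=\lambda-\sigma+f\quad\text{on }(-b,b),$$
and the errors in (4.5) have at most doubled. The compact set
$$Z=\{|t|\le b-7h:\ w(t)=0\}$$
contains $[-1/B,1/B]$. Outside $Z$, the measure $\lambda$ consists of at most $2m/c_0$ atoms in $(-b,b)$.

For $k=1$ and $a=1$ write $2\sigma\mathcal T=\varrho e^{i\phi}$. Here $\varrho$ and $\phi$ are holomorphic on $\mathcal R$, and $\varrho$ is positive and $\phi$ real on the real axis. By (5.4) and Cauchy's estimate,

$$\varrho\asymp g(\Theta'),\qquad \phi'=\tfrac12\ell^2B^2\operatorname{sech}^2(Bt)+o(1)\quad\text{on }[-b,b]. \tag{5.7}$$

Also $|\Lambda\varrho|\le\exp(CB-\nu^{1/3})$ there. Set
$$\varepsilon=\nu^{-2},\qquad W_0=W-\varrho\cos\varepsilon.$$
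Then $\Lambda W_0=\lambda-\sigma+f_0$ with $|f_0|\le3e^{-c_0m}$.

*Step 2: localization at the cost of $O(m)$ derivatives.* The constants in this step do not depend on $B_0$. Call a family of functions *tame* if, for every $\eta>0$, its derivatives are bounded by $e^{C_\eta m}\eta^kk!^2$. Cutoffs of scale comparable to $h$ are tame, as is $G$ on $h/2\le|t|\le2$. Products and the operators $\Lambda$ and $L_M$ preserve tameness, uniformly in $M$.

Let $\mu_0=\mathbf 1_{(-b,b)}(\lambda-\sigma+f_0)$ and $r=W_0-G*\mu_0$. Then $|r|\le C$ and $\Lambda r=0$ on $(-b,b)$. Take a cutoff $\chi_0$ that equals $1$ on $[-h/2,h/2]$ and is supported in $[-h,h]$. We have $\Lambda(\chi_0G)=\delta_0+k_0$ with $k_0$ tame. Hence $r=-k_0*r$ is tame on $|t|<b-h$.

For $j=1,3,4$, let $\chi_j$ be a cutoff of scale $h$ that equals $1$ for $|t|\le b-(j+1)h$ and is supported in $|t|<b-jh$. On $|t|\le b-3h$,
$$\Lambda_Mr=G_M*\Lambda(\chi_1r).$$
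The tame function $\Lambda(\chi_1r)$ is supported at distance at least $h$ from this interval. By (5.2), the function $f_M=L_M(\chi_3\Lambda_Mr)$ therefore satisfies
$$|f_M|\le e^{Cm+CM-cM^2h}.$$
It is supported in $b-4h\le|t|\le b-3h$. Choose $M=\lceil C_1m\rceil$, with $C_1$ so large that $|f_M|\le\sigma/2$. Then

$$\Lambda_MW_0=G_M*(\mu_0+f_M)\quad\text{on }|t|<b-4h. \tag{5.8}$$

*Step 3: quadrature rules for the weight $\sigma-f_0$.* Let $N=\lceil\nu\rceil$. The map $\Theta$ embeds $(-b,b)$ in the circle $\mathbb R/2\pi N\mathbb Z$. For $\theta\in[0,2\pi)$ consider the $N$ nodes $x_j=\theta+2\pi j$. Give $x_j$ the weight $\alpha_j=2\pi\sigma/\Theta'(t_j)$ if $x_j=\Theta(t_j)$ with $|t_j|<b$, and the weight $1$ otherwise. Let $f_*$ be the image of $f_0\,dt$ under $\Theta$.

We claim that there are $\alpha_j',x_j'$ with
$$|\alpha_j'-\alpha_j|+|x_j'-x_j|\le\nu^Ce^{-c_0m}$$
such that the measure
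$$\mathcal Y=\sum_j\alpha_j'\delta_{x_j'}-\sum_j\alpha_j\delta_{x_j}+f_*$$
annihilates all trigonometric polynomials $P=\sum p_ke^{ik(x-\theta)}$ with $k\in N^{-1}\mathbb Z$ and $|k|<1$.

The transpose of the derivative of the moment map is $P\mapsto(P(x_j),\alpha_jP'(x_j))_j$. Discrete Fourier transformation recovers from these data the numbers
$$p_k+p_{k-1},\qquad kp_k+(k-1)p_{k-1},\qquad 0\le k<1,$$
and hence $P$. Since $c/\nu\le\alpha_j\le1$, the derivative has a right inverse of norm at most $\nu^C$. The second derivatives are also bounded by $\nu^C$. Newton's method proves the claim if $c_2$ is small.

The remaining Fourier coefficients of $\mathcal Y$ are at most $\nu^C|k|e^{-c_0m}$. All exponents $C$ here are absolute. Decreasing $c_2$, we may assume $\alpha_j'>0$ and $|x_j'-x_j|\le\varepsilon$.

Let $\Pi_\theta\ge0$ be the measure on $(-b,b)$ with masses $\alpha_j'$ at the points $\Theta^{-1}(x_j')$. Poisson's formula gives
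$$\Pi_\theta-\sigma+f_0=\sigma\sum_{n\ne0}e^{in(\Theta-\theta)}+\Theta'\,\mathcal Y(\Theta).$$
Define
$$W_\theta=G*\bigl(\chi_4(\Pi_\theta-\sigma+f_0)\bigr).$$
Apply Lemma 5.2 to each harmonic, using conjugation for negative frequencies. By (3.8), the terms with $|n|\ge2$ contribute $O(\nu^{-5}\varrho)$. So does $\mathcal Y$, after a last decrease of $c_2$. With $\tilde\Theta=\Theta+\phi$ we obtain

$$\Delta_\theta:=W_0-W_\theta=w-\varrho\bigl(\cos\varepsilon+\cos(\tilde\Theta-\theta)+O(\nu^{-5})\bigr)\quad\text{on }|t|\le b-6h. \tag{5.9}$$

Here we used $\varrho\ge e^{-C\sqrt\nu}$ to absorb $W-w$.

*Step 4: counting sign changes.* Define

$$\begin{aligned}
\tilde n(\theta)&=\#\{j:\ \tilde\Theta(Z)\text{ meets }\theta+\pi+2\pi j+[2\varepsilon,2\pi-2\varepsilon]\},\\
n(\theta)&=\#\{j:\ \Theta(Z)\text{ meets }\theta+2\pi j+[-\varepsilon,2\pi+\varepsilon]\}.
\end{aligned}$$

By (5.9) and $w\ge0$, the function $\Delta_\theta$ is positive where $\tilde\Theta-\theta\in\pi+2\pi\mathbb Z$. It is negative at each point of $Z$ whose phase has distance at least $2\varepsilon$ from this set. Hence $\Delta_\theta$ has at least $2\tilde n(\theta)$ sign changes on $|t|\le b-6h$.

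On the other hand, (5.8) gives $\Lambda_M\Delta_\theta=G_M*\mu_\theta$ there, where
$$\mu_\theta=\mathbf 1_{(-b,b)}\bigl(\lambda-\chi_4\Pi_\theta-(1-\chi_4)(\sigma-f_0)+f_M\bigr).$$
The sum of the last two terms is nonpositive and vanishes on $|t|\le b-5h$. Thus $\mu_\theta$ is nonnegative between consecutive atoms of $\Pi_\theta$ in that interval, and it is nonpositive off the support of $\lambda$. Each cell that meets $Z$, and each atom of $\lambda$ outside $Z$, accounts for at most two sign changes. The two facts from Section 5.1 now yield

$$\tilde n(\theta)\le n(\theta)+\frac{2m}{c_0}+\frac12\deg\Lambda_M\le n(\theta)+C_2m, \tag{5.10}$$

with $C_2$ independent of $B_0$.

*Step 5: averaging over $\theta$.* Writing $|\cdot|$ for Lebesgue measure, we have
$$\int_0^{2\pi}\tilde n\,d\theta=\bigl|\tilde\Theta(Z)+[0,2\pi-4\varepsilon]\bigr|,\qquad \int_0^{2\pi}n\,d\theta=\bigl|\Theta(Z)+[0,2\pi+2\varepsilon]\bigr|.$$
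For a nonempty compact set $D\subset\mathbb R$ with bounded complementary intervals $I_i$,

$$|D+[0,l]|=|D|+l+\sum_i\min\{l,|I_i|\}. \tag{5.11}$$

This is positive, increasing and concave in $l$. Replacing both interval lengths above by $2\pi$ therefore causes an error $O(\varepsilon\nu)=o(1)$.

By (5.7), $\tilde\Theta'\ge\Theta'-o(1)$ on $[-b,b]$. Moreover, $\tilde\Theta-\Theta$ increases by at least $\ell^2B/2$ across $[-1/B,1/B]\subset Z$. Formula (5.11) gives
$$\int_0^{2\pi}(\tilde n-n)\,d\theta\ge\tfrac12\ell^2B_0m-o(1).$$
For $B_0>4\pi C_2/\ell^2$ this contradicts (5.10). $\square$

## 6. Proof of the main result and consequences

### 6.1. Proof of Theorem 2.3

If $y_b-\bar y(\cdot,0)$ were flat at some time, so would be $w$. Proposition 4.2 would then provide a sequence that Proposition 5.1 excludes. Hence every zero has finite order and is isolated. The zero set is a compact subset of $(0,T]$, so it is finite. Lemma 2.2 and the support condition on $\bar\lambda$ give the remaining assertions. $\square$

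### 6.2. Consequences and limits

Under Assumption 2.1, the adjoint state is the sum of a bounded function and finitely many Green functions. The state-constraint conditions in the critical cone of [12, (5.1)–(5.2)] reduce to finitely many conditions on point values. This holds although $(y_\infty,-q,p_\infty)$, with a multiplier of constant positive density in time, satisfies the whole optimality system apart from its initial and terminal conditions.

The proof gives no bound on the number of touch points. It uses analyticity of $\xi$, time-independent data, and the fact that the hot spot stays at the insulated face. We make no claim for rough conductivities or for moving hot spots in general domains.
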